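# The Worst-Case Lasserre Rank of 0/1 Programs with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lasserre's hierarchy reaches the integer hull of a 0/1 program in $n$ variables after about $n$ steps, and some programs with exponentially large coefficients need that many. We determine the worst case as a function of the size of the coefficients. For systems $Ax\ge b$ with integer data, any number of rows, and $|A_{ij}|\le C$, where $2\le C\le 2^n$, the largest rank is $\theta n+O(\sqrt n)$, where $\theta\ge 1/2$ has binary entropy $1-(\log_2 C)/n$. It is therefore $(1/2+o(1))n$ exactly when $\log C=o(n)$. The upper bound extends, with additive terms for the degrees, to polynomial programs whose inequalities cut off the infeasible points with a given margin. It does not restrict the coefficients of the objective or of the equations. The same method gives the worst-case orders $(1-1/q+o(1))n$ over a $q$-letter alphabet and $n-(2+o(1))\sqrt n$ over permutation matrices. These last two results concern constrained problems of bounded degree in which both the objective and the constraints take integer values of size $2^{o(n)}$.

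## 1 Introduction

Many discrete optimization problems ask for the minimum of a polynomial over those points of a finite set $V\subseteq\mathbb R^N$ that satisfy some side constraints:

$$p^*:=\min f(x)\ \text{ s.t. }\ x\in V,\quad h_j(x)=0\ \ (1\le j\le m),\quad h_j(x)\ge 0\ \ (m<j\le m+k). \tag{1}$$

We write

$$S:=\{x\in V\mid h_j(x)=0\ \ (j\le m)\},\qquad F:=\{x\in S\mid h_j(x)\ge 0\ \ (j>m)\}.$$

The main case is $V=\{0,1\}^n$. Colouring problems lead to products of simplices, and assignment problems to the set of permutation matrices.

Laurent [19] showed that (1) is equivalent to a semidefinite program whose moment matrices are indexed by a basis of the space of functions on $V$. Truncating these matrices at degree $t$ gives a hierarchy of relaxations, which for $V=\{0,1\}^n$ is the hierarchy of Lasserre [16]. We ask how large $t$ must be for the truncation to be exact.

**Constrained problems.** For 0/1 linear programs, Lasserre's hierarchy reaches the integer hull in about $n$ steps, as do the Lovász–Schrijver and Sherali–Adams hierarchies (see [17]). The last two need all $n$ steps on the *cropped cube*, a polytope described by inequalities with coefficients $\pm2$ [5, 10, 17]. Cheung [4] found polytopes on which Lasserre's hierarchy also needs all its steps; see further [1, 15]. These examples have exponentially large coefficients. For the cropped cube itself, Kurpisz [14] placed the Lasserre rank between $\lceil n/2\rceil$ and $\lceil n/2+\sqrt{n\log 2n}\,\rceil$. We know of no earlier bound of this kind for general systems, even with coefficients in $\{0,\pm1\}$.

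**Unconstrained problems.** Laurent [18, 19] conjectured that order $\lceil n/2\rceil$ solves every instance of max-cut. Fawzi, Saunderson and Parrilo [9] proved this using chordal covers of Cayley graphs. Sakaue, Takeda, Kim and Ito [22] obtained order $\lceil (n+d-1)/2\rceil$ for objectives of degree $d$. The leading term $n/2$ cannot be lowered [11, 18]. Slot and Laurent [24] gave error estimates at lower orders, also for larger alphabets.

We show that the halving of the order persists under any number of side constraints with subexponential coefficients, and we determine how it is lost as the coefficients grow.

### 1.1 Preliminaries: Truncated moment relaxations

Polynomials are regarded as functions on $V$. Let $\mathcal P_s\subseteq\mathbb R^V$ be the space of functions given by polynomials of degree at most $s$, with $\mathcal P_s=\{0\}$ for $s<0$. Norms and orthogonal complements refer to the inner product $\sum_{x\in V}p(x)w(x)$. Set $v_j:=\lceil\deg(h_j)/2\rceil$ and $v:=\max_j v_j$, with $v=0$ if there are no constraints.

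For an integer $t\ge v$, let $\mathcal L_t$ consist of the linear functionals $L$ on $\mathcal P_{2t}$ such that $L(1)=1$, $L(p^2)\ge0$ for $p\in\mathcal P_t$, and

$$L(h_jp^2)=0\ \ (j\le m),\qquad L(h_jp^2)\ge0\ \ (j>m)\qquad\text{for } p\in\mathcal P_{t-v_j}.$$

These are the usual conditions on the truncated moment and localizing matrices. The relaxation of order $t$ is

$$p_t^*:=\inf\{L(f)\mid L\in\mathcal L_t\}.$$

An infimum over the empty set is $+\infty$.

**Definition 1** *A function $g$ has a* certificate of order $t$ *if*

$$g=u_0+\sum_{j=1}^{m+k}u_jh_j\quad\text{on }V,$$

*where $u_0$ is a sum of squares of elements of $\mathcal P_t$, $u_j\in\mathcal P_{2t-2v_j}$ for $j\le m$, and $u_j$ is a sum of squares of elements of $\mathcal P_{t-v_j}$ for $j>m$.*

**Lemma 2** *If $g$ has a certificate of order $t$, then $L(g)\ge0$ for all $L\in\mathcal L_t$. If $d\le 2t$ and every $g\in\mathcal P_d$ that is nonnegative on $F$ has such a certificate, then*

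$$\{(L(x^\alpha))_{|\alpha|\le d}\mid L\in\mathcal L_t\}=\operatorname{conv}\{(x^\alpha)_{|\alpha|\le d}\mid x\in F\}. \tag{2}$$

**Proof.** By polarization, $L(u_jh_j)=0$ for $j\le m$, which gives the first claim. Evaluations at points of $F$ lie in $\mathcal L_t$, so the left side of (2) contains the right side. Every linear inequality valid for the right side is valid for the left side, by the first claim. This includes $-1\ge0$ when $F=\emptyset$. ∎

The *Lasserre rank* of a system of linear inequalities over $\{0,1\}^n$ is the least $t\ge1$ for which (2) holds with $d=1$. It is at most $n+1$. Several of the papers cited above count one step less.

### 1.2 Preliminaries: Homogeneous varieties

Call $V$ *homogeneous* if the affine maps that permute $V$ act transitively on it. The cube is an example. Set

$$\eta_s:=1-\frac{\dim\mathcal P_s}{|V|}.$$

If $V$ is homogeneous, the orthogonal projection onto $\mathcal P_s$ commutes with a transitive group of permutations. Its diagonal entries are then all equal to $1-\eta_s$. By the Cauchy–Schwarz inequality, for every $x\in V$,

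$$p(x)^2\le(1-\eta_s)\|p\|^2\quad(p\in\mathcal P_s),\qquad w(x)^2\le\eta_s\|w\|^2\quad(w\in\mathcal P_s^\perp). \tag{3}$$

### 1.3 Preliminaries: The margin of a system of inequalities

For a 0/1 vector $x$, the linear polynomial

$$\ell_x(y):=\sum_{i:\,x_i=0}y_i+\sum_{i:\,x_i=1}(1-y_i)$$

gives the Hamming distance from $x$ to a 0/1 vector $y$.

**Definition 3** *Let $V=\{0,1\}^n$ and $0<\delta\le1$. The constraints of (1) have* margin $\delta$ *if, for every $x\in S\setminus F$, some nonnegative combination $h$ of $h_{m+1},\dots,h_{m+k}$ satisfies*

$$h(x)\le-\delta\qquad\text{and}\qquad|h(y)-h(x)|\le\ell_x(y)\ \text{ for all }y\in V.$$

The definition involves neither the number of inequalities nor the coefficients of the equations.

**Example 4** A system $Ax\ge b$ with integer data and $|A_{ij}|\le C$ has margin $1/C$: divide a violated row by $C$. Polynomial inequalities taking integer values in $[-B,B]$ on the cube have margin $1/(2B)$. By separation and Farkas' lemma, any inequality description of a nonempty polytope $K$ has margin $\delta$ if every 0/1 point outside $K$ is at $\ell_1$-distance at least $\delta$ from $K$.

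Our bounds are expressed through the function

$$\Psi(z):=z\ln\frac{2z}{n}+(n-z)\ln\frac{2(n-z)}{n}\qquad(n/2\le z\le n),$$

which increases from $0$ to $n\ln2$. We have $\Psi'(z)=\ln\frac z{n-z}\ge0$ and $\Psi''\ge4/n$, and so

$$\Psi(z+a)\ge\Psi(z)+2a^2/n\qquad(n/2\le z\le z+a\le n). \tag{4}$$

For $2^{-n}\le\delta\le1$, define $\tau=\tau(n,\delta)\in[n/2,n]$ by $\Psi(\tau)=\ln(1/\delta)$. Equivalently, $\tau/n$ has binary entropy $1-\frac1n\log_2(1/\delta)$. By (4),

$$\tau-\frac n2\le\sqrt{\frac n2\ln\frac1\delta}. \tag{5}$$

By Taylor's formula, the two sides of (5) are asymptotically equal when $\ln(1/\delta)=o(n)$.

### 1.4 Contents of the paper

Our main result, Theorem 11, concerns a 0/1 problem whose constraints have margin $\delta\ge2^{-n}$. It states that every polynomial of degree at most $d$ that is nonnegative on $F$ has a certificate of order $t$ as soon as

$$t\ \ge\ \tau(n,\delta)+\tfrac52\sqrt n+\tfrac d2+v.$$

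The polynomial may have arbitrary real coefficients. This is needed for a statement about the integer hull, whose facets can have very large coefficients even when the constraints have small ones. Theorem 15 shows that, for linear programs, the bound is best possible up to $O(\sqrt n)$ over the whole range of coefficient sizes. The examples used there have exponentially many inequalities.

Section 2 contains the construction of certificates, for any finite $V$. Parrilo's proof of finite convergence [20] writes a function $g$ in terms of squares of interpolation polynomials. We use approximate interpolation polynomials of lower degree, whose error at each point $y$ is small *relative to* $|g(y)|$. Section 3 shows that on the cube these exist for every $g$ of low degree, and proves the matching lower bound. Section 4 treats other homogeneous varieties, where we obtain sharp results only when the objective also has bounded integer values. An estimate for univariate polynomials is proved in the Appendix.

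Several ingredients come from earlier work. Solving a linear system in the squared entries of a projection matrix is the device of Saunderson, Chandrasekaran, Parrilo and Willsky [23] for ellipsoid fitting, which extends an argument of Delorme and Poljak [6]. Inverting a sum of squares kernel that is close to the identity is the method used in [24]. The parity identity in Lemma 8 is the Cayley–Bacharach relation of the cube; Blekherman [2] showed how such relations constrain sums of squares. Polynomials like those of Lemma 10 were known up to a constant factor in the degree [3, 13]. We need the exact constant.

## 2 Certificates from Approximate Interpolation

In this section $V$ is any finite set of real points and $g$ is any real function on $V$.

**Definition 5** *An* interpolation family for $g$, of degree $s$ and error $\varepsilon$, *is a family $(p_x)_{x\in V}$ of elements of $\mathcal P_s$ such that, for every $y\in V$,*

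$$p_y(y)^2=|g(y)|\qquad\text{and}\qquad\sum_{x\ne y}p_x(y)^2\le\varepsilon|g(y)|. \tag{6}$$

In particular, every $p_x$ vanishes at all zeros of $g$. Such a family exists when no vector of $\mathcal P_s^\perp$, weighted by $\sqrt{|g|}$, is concentrated at one point.

**Lemma 6** *Let $0\le\varepsilon\le1$, and assume that*

$$|g(x)|\,w(x)^2\le\varepsilon\sum_{y\ne x}|g(y)|\,w(y)^2\qquad\text{for all }x\in V,\ w\in\mathcal P_s^\perp. \tag{7}$$

*Then $g$ has an interpolation family of degree $s$ and error $\varepsilon$.*

**Proof.** Let $Y:=\{y\in V\mid g(y)\ne0\}$. Let $W$ consist of the vectors $z\in\mathbb R^Y$ for which $\sqrt{|g|}\,z$, extended by zero outside $Y$, belongs to $\mathcal P_s$. A vector $z$ lies in $W$ exactly when it is orthogonal to $(\sqrt{|g|}\,w)|_Y$ for all $w\in\mathcal P_s^\perp$. Hence

$$W^\perp=\{(\sqrt{|g|}\,w)|_Y\mid w\in\mathcal P_s^\perp\},$$

and (7) says that $z(x)^2\le\varepsilon(\|z\|^2-z(x)^2)$ for $z\in W^\perp$ and $x\in Y$.

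Let $\Pi$ be the matrix of the orthogonal projection onto $W$. The vector $z:=e_x-\Pi e_x$ lies in $W^\perp$ and satisfies $z(x)=\|z\|^2=1-\Pi_{xx}$. It follows that

$$\Pi_{xx}\ge\frac1{1+\varepsilon}\ge\frac12\qquad(x\in Y).$$

As $\Pi$ is symmetric and idempotent,

$$\sum_{x\ne y}\Pi_{yx}^2=\Pi_{yy}(1-\Pi_{yy})\le\frac{\varepsilon}{(1+\varepsilon)^2}\qquad(y\in Y).$$

Set $p_x(y):=\sqrt{|g(y)|}\,\Pi_{yx}/\Pi_{xx}$ if $x,y\in Y$, and $p_x(y):=0$ otherwise. The columns of $\Pi$ lie in $W$, so $p_x\in\mathcal P_s$. The last two displays give (6). ∎

The errors of an interpolation family can be removed exactly by adjusting the weights of its squares.

**Proposition 7** *Assume that $g$ has an interpolation family of degree $s$ and error $\varepsilon\le1$.*

**(i)** *The function $|g|$ is a sum of squares of elements of $\mathcal P_s$.*

**(ii)** *Let $g$ be nonnegative on $F$, and let $R\ge1$ satisfy $2R\varepsilon\le1$. Suppose that for each $x\in S\setminus F$ there is a function $b_x=hr^2$, with $h$ a nonnegative combination of $h_{m+1},\dots,h_{m+k}$ and $r\in\mathcal P_e$, such that*

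$$b_x(x)=-1\qquad\text{and}\qquad|b_x|\le R\ \text{ on }V.$$

*Then $g=u_0+\sum_{j>m}u_jh_j$ on $S$, where $u_0$ and the $u_j$ are sums of squares of elements of $\mathcal P_{s+e}$.*

**Proof.** (i) Let $Y:=\{y\mid g(y)\ne0\}$. Define a $Y\times Y$ matrix $E$ with zero diagonal by $E_{yx}:=p_x(y)^2/|g(y)|$ for $x\ne y$. It is nonnegative and has row sums at most 1. The map $c\mapsto\mathbf 1-Ec$ therefore sends $[0,1]^Y$ into itself, and it has a fixed point $c$ by Brouwer's theorem. For $y\in Y$,

$$\sum_{x\in Y}c_xp_x(y)^2=|g(y)|\,\bigl(c_y+(Ec)_y\bigr)=|g(y)|.$$

Outside $Y$, both the sum and $|g|$ vanish.

(ii) Let $X:=\{x\in S\mid g(x)\ne0\}$. For $x\in X$, let $a_x$ be the constant function 1 if $g(x)>0$. If $g(x)<0$, then $x\notin F$, and we set $a_x:=b_x$. In both cases $a_x(x)p_x(x)^2=g(x)$.

Define an $X\times X$ matrix $E$ with zero diagonal by $E_{yx}:=a_x(y)p_x(y)^2/g(y)$ for $x\ne y$. By (6), $\sum_x|E_{yx}|\le R\varepsilon\le1/2$ for every $y$. Thus $c\mapsto\mathbf 1-Ec$ sends $[0,2]^X$ into itself and has a fixed point $c\ge0$. As in (i),

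$$g(y)=\sum_{x\in X}c_x\,a_x(y)\,p_x(y)^2\qquad(y\in S).$$

Expanding each $a_x$ gives the required form. ∎

## 3 The 0/1 Case

Throughout this section $V=\{0,1\}^n$, except in Lemma 13.

### 3.1 The upper bound

On the cube, condition (7) follows from a single identity, whatever the coefficients of $g$ are.

**Lemma 8** *Let $g\in\mathcal P_d$. Let $\nu$ be a univariate polynomial with $\nu(0)=1$ and $|\nu(j)|\le\varepsilon$ for $j=1,\dots,n$. If $2s\ge n+d+\deg(\nu)-1$, then (7) holds.*

**Proof.** If $s\ge n$, then $\mathcal P_s^\perp=\{0\}$ and there is nothing to prove. Let $s<n$. The parity function $\chi(y):=(-1)^{y_1+\dots+y_n}$ is orthogonal to $\mathcal P_{n-1}$. Hence $\chi\,\mathcal P_{n-s-1}\subseteq\mathcal P_s^\perp$. Equality holds, because

$$\dim\mathcal P_s+\dim\mathcal P_{n-s-1}=\sum_{i\le s}\binom ni+\sum_{i\le n-s-1}\binom ni=2^n.$$

So write $w=\chi u$ with $u\in\mathcal P_{n-s-1}$, and note that $w^2=u^2$. The polynomial $\nu(\ell_x)\,g\,u^2$ has degree at most $\deg(\nu)+d+2(n-s-1)\le n-1$. Therefore

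$$\sum_{y\in V}\chi(y)\,\nu(\ell_x(y))\,g(y)\,w(y)^2=0.$$

Isolating the term $y=x$ and taking absolute values gives (7). ∎

The choice $\nu=1$, $\varepsilon=1$, together with Lemma 6 and Proposition 7 (i), already has the following consequence.

**Corollary 9** *For every $g\in\mathcal P_d$, the function $|g|$ is a sum of squares of polynomials of degree at most $\lceil(n+d-1)/2\rceil$ on $\{0,1\}^n$.*

For $g\ge0$ this is the bound of [22], obtained here without chordal covers. To handle inequalities we need a small error $\varepsilon$, and for this we use the next lemma. Its proof is in the Appendix.

**Lemma 10** **(i)** *There is a polynomial $\varphi$ of degree less than $\sqrt n$ with $\varphi(0)=1$ and $|\varphi(j)|\le1/j$ for $j=1,\dots,n$.*

**(ii)** *Let $2^{-n}\le\delta\le1$ and $\tau=\tau(n,\delta)$. There is a polynomial $\nu$ of degree at most $2\tau-n+3\sqrt n+1$ with $\nu(0)=1$ and $|\nu(j)|\le\delta/4$ for $j=1,\dots,n$.*

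**Theorem 11** *Let $V=\{0,1\}^n$, and assume that the constraints of (1) have margin $\delta\in[2^{-n},1]$. Let $t$ be an integer with*

$$t\ \ge\ \tau(n,\delta)+\frac52\sqrt n+\frac d2+v.$$

*Then every real polynomial of degree at most $d$ that is nonnegative on $F$ has a certificate of order $t$. Consequently (2) holds, and $p_t^*=p^*$ for every objective of degree at most $d$.*

**Proof.** Let $g\in\mathcal P_d$ be nonnegative on $F$. Take $\varphi$ and $\nu$ from Lemma 10, and set $e:=\deg(\varphi)$ and $s:=t-v-e$. Then

$$2s\ \ge\ 2\tau+3\sqrt n+d\ \ge\ n+d+\deg(\nu)-1.$$

By Lemmas 8 and 6, $g$ has an interpolation family of degree $s$ and error $\varepsilon=\delta/4$.

Given $x\in S\setminus F$, take $h$ as in Definition 3 and set

$$b_x:=\frac{h}{|h(x)|}\,\varphi(\ell_x)^2.$$

Then $b_x(x)=-1$. At a point $y$ at distance $j\ge1$ from $x$,

$$|b_x(y)|\le\frac{1+j/\delta}{j^2}\le\frac2\delta.$$

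Proposition 7 (ii) therefore applies with $R=2/\delta$. It gives sums of squares $u_0$ and $u_j$ $(j>m)$ of elements of $\mathcal P_{t-v}$ such that

$$g':=g-u_0-\sum_{j>m}u_jh_j$$

vanishes on $S$.

It remains to use the equations. For each $y\in V\setminus S$, choose $j(y)\le m$ with $h_{j(y)}(y)\ne0$. For $j\le m$, set $u_j(y):=g'(y)/h_j(y)$ if $y\notin S$ and $j(y)=j$, and $u_j(y):=0$ otherwise. Then $g'=\sum_{j\le m}u_jh_j$ on $V$. Every function on the cube has degree at most $n$, and $n\le2(t-v)$. We have thus found a certificate of order $t$. The remaining claims follow from Lemma 2. ∎

**Example 12** Take any system $Ax\ge b$ with $A_{ij}\in\{0,\pm1\}$ and $b$ integral, such as a set covering or set packing problem. Its margin is 1, so $\tau=n/2$, and its Lasserre rank is less than $n/2+\frac52\sqrt n+\frac52$.

The cropped cube is given by $2\ell_x\ge1$ for all $x\in\{0,1\}^n$. It has margin $1/2$, so by (5) its rank is at most $n/2+O(\sqrt n)$. This removes the logarithmic factor from the upper bound of [14].

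### 3.2 A matching lower bound

We use cropped cubes with a variable depth of cut, as in [1, 4]. The lemma is stated in the generality needed in Section 4.

**Lemma 13** *Let $V\subseteq\{0,1\}^N$ be homogeneous with $|V|\ge2$, let $x_0\in V$, and let $C\ge1$. Consider the constraints*

$$C\ell_x-1\ge0\qquad(x\in V\setminus\{x_0\}), \tag{8}$$

*and the objective $f=-\ell_{x_0}$. If $t\ge1$ and $\eta_{t-1}\ge1/C$, then $p_t^*<p^*$.*

**Proof.** Here $F=\{x_0\}$ and $p^*=0$. Let $L$ be the average over $V$, so that $L(f)<0$. We have $\ell_x\ge1$ on $V\setminus\{x\}$. For $p\in\mathcal P_{t-1}$, (3) therefore gives

$$\sum_{y\in V}(C\ell_x(y)-1)\,p(y)^2\ \ge\ C\bigl(\|p\|^2-p(x)^2\bigr)-\|p\|^2\ \ge\ (C\eta_{t-1}-1)\|p\|^2\ \ge\ 0.$$

Hence $L\in\mathcal L_t$. ∎

For the cube, $\eta_{t-1}=\Pr[Z\ge t]$, where $Z$ is binomial with parameters $n$ and $1/2$.

**Lemma 14** *If $2^{-n}\le\delta\le1/2$ and $t\le\tau(n,\delta)-2\sqrt n$ is an integer, then $\Pr[Z\ge t]\ge\delta$.*

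**Proof.** This is clear for $t\le n/2$, so let $t>n/2$. Set $a:=t+\lfloor\sqrt n\rfloor$, so that $a\le\tau-\sqrt n$. Let $Z'$ be binomial with parameters $n$ and $a/n$. Its mean $a$ is an integer, and is therefore a median [12]. Chebyshev's inequality gives $\Pr[Z'\le t-1]\le1/4$. Hence $\Pr[t\le Z'\le a]\ge1/4$.

The ratio $\Pr[Z'=i]/\Pr[Z=i]$ increases with $i$ and equals $e^{\Psi(a)}$ at $i=a$. By (4), $\Psi(a)\le\Psi(\tau)-2$. Thus

$$\Pr[Z\ge t]\ \ge\ \tfrac14e^{-\Psi(a)}\ \ge\ \tfrac14e^2\delta\ \ge\ \delta.\qquad∎$$

Let $\rho(n,C)$ denote the largest Lasserre rank of a system $Ax\ge b$ over $\{0,1\}^n$ with $A$ and $b$ integral and $|A_{ij}|\le C$. The number of rows is unrestricted.

**Theorem 15** *For all integers $n\ge1$ and $2\le C\le2^n$,*

$$\tau(n,1/C)-2\sqrt n\ <\ \rho(n,C)\ <\ \tau(n,1/C)+\frac52\sqrt n+\frac52.$$

**Proof.** The upper bound is Theorem 11 with $d=v=1$, using Example 4. For the lower bound, the system (8) has integer data and coefficients $\pm C$. By Lemmas 13 and 14, its relaxation is not exact at any order $t\le\tau(n,1/C)-2\sqrt n$. ∎

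**Corollary 16** *Let $n\to\infty$, and let $C=C(n)$ be an integer in $[2,2^n]$.*

**(i)** *$\rho(n,C)=(1/2+o(1))n$ if and only if $\ln C=o(n)$.*

**(ii)** *If $C\to\infty$ and $\ln C=o(n)$, then $\rho(n,C)=n/2+(1+o(1))\sqrt{(n/2)\ln C}$.*

**(iii)** *If $C\ge3$ is fixed, then $\rho(n,C)=n/2+\Theta(\sqrt n)$.*

**Proof.** Parts (i) and (ii), and the upper bound in (iii), follow from Theorem 15 and Section 1.3. By the central limit theorem there is $c>0$ such that $\Pr[Z\ge t]\ge1/3$ for $t\le n/2+c\sqrt n$ and large $n$. Lemma 13 then gives the lower bound in (iii). ∎

For instance, coefficients of $n/2$ bits give a worst-case rank of about $0.89\,n$. Part (iii) shows that the bound $n/2+O(1)$ of the unconstrained case does not extend to inequalities, even with bounded coefficients.

The leading term $n/2$ does not require many constraints. By Grigoriev's theorem [11], it is already needed for the two inequalities $n\le2\sum_ix_i\le n$ with $n$ odd.

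## 4 Other Finite Varieties

Lemma 8 uses a special property of the cube. On any homogeneous variety, condition (7) can still be verified when $g$ takes bounded integer values. The order of convergence is then governed by the Hilbert function $\dim\mathcal P_s$. In this section equations are written as pairs of inequalities, so that $m=0$ and $S=V$.

**Theorem 17** *Let $V$ be homogeneous, and let $g\in\mathcal P_d$ be nonnegative on $F$. Assume that $g$ and all the $h_j$ take integer values in $[-B,B]$ on $V$, where $B\ge1$. If $\eta_s\le1/(3B^2)$, then $g$ has a certificate of order $s+d+v$.*

**Proof.** If $w\in\mathcal P_{s+d}^\perp$, then $gw\in\mathcal P_s^\perp$. Using (3) and $|g|\le g^2\le B|g|$, we get

$$|g(x)|w(x)^2\ \le\ \frac{\eta_s}{1-\eta_s}\sum_{y\ne x}g(y)^2w(y)^2\ \le\ \frac1{2B}\sum_{y\ne x}|g(y)|w(y)^2.$$

By Lemma 6, $g$ has an interpolation family of degree $s+d$ and error $1/(2B)$. For $x\notin F$, choose $j$ with $h_j(x)<0$ and set $b_x:=h_j/|h_j(x)|$. Proposition 7 (ii) applies with $R=B$ and $e=0$. ∎

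**Corollary 18** *Fix $d\ge1$, and let $B=B(n)$ satisfy $B\ge4n$ and $\ln B=o(n)$. Consider all problems (1), with any number of inequalities, in which $f$ and the $h_j$ have degree at most $d$ and take integer values in $[-B,B]$ on $V$. Let $T(n)$ be the least order $t\ge d$ at which $p_t^*=p^*$ for all of them.*

**(i)** *If $q\ge2$ is fixed and $V=\{e_1,\dots,e_q\}^n\subseteq\{0,1\}^{qn}$, then $T(n)=(1-1/q+o(1))\,n$.*

**(ii)** *If $V$ is the set of $n\times n$ permutation matrices, then $T(n)=n-(2+o(1))\sqrt n$.*

**Proof.** Both varieties are homogeneous. Apply Theorem 17 with the bound $2B$ to $g=f-p^*$, or to $g=-1$ if $F=\emptyset$. This gives $T(n)\le s+2d$ whenever $\eta_s\le1/(12B^2)$. In both varieties Hamming distances are at most $2n$, so the problem of Lemma 13 with $C=2$ belongs to the class considered. This gives $T(n)>s+1$ whenever $\eta_s\ge1/2$. It remains to estimate $\eta_s$.

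(i) The space $\mathcal P_s$ is spanned by the functions of at most $s$ of the $n$ blocks, and has dimension $\sum_{i\le s}\binom ni(q-1)^i$. Thus $\eta_s$ is the probability that a binomial variable with parameters $n$ and $1-1/q$ exceeds $s$. Hoeffding's inequality gives the claim.

(ii) The space $\mathcal P_s$ is the sum of the isotypic components of the regular representation indexed by the partitions $\lambda$ of $n$ with $\lambda_1\ge n-s$ [8]. By the Robinson–Schensted correspondence,

$$\eta_s=\Pr[\Lambda_n<n-s],$$

where $\Lambda_n$ is the length of a longest increasing subsequence of a uniformly random permutation. The ratio $\Lambda_n/\sqrt n$ tends to 2 in probability, by the theorem of Logan–Shepp and Vershik–Kerov (see [21]). For each fixed $\gamma<2$, there is $c>0$ with $\Pr[\Lambda_n<\gamma\sqrt n]\le e^{-cn}$ for large $n$ [7]. These two facts give the lower and the upper bound, respectively. ∎

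In particular, order $(1-1/q+o(1))n$ solves max-$q$-cut exactly when the weights are integers of size $2^{o(n)}$. Corollary 18 does not give the integer hull, since it restricts the objective. For the hull we have the following weaker bound.

**Proposition 19** *Fix $q\ge2$ and let $V=\{e_1,\dots,e_q\}^n$. Assume that the $h_j$ are linear and take integer values in $[-B,B]$ on $V$, where $B\ge1$ and $\ln B=o(n)$. Then (2) holds with $d=1$ at an order $t=(1-\frac1{2q}+o(1))\,n$.*

**Proof.** Split the blocks into two halves, $x=(x',x'')$. A real linear function $g$ that is nonnegative on $F$ can be written as $g=a(x')-b(x'')$. Then

$$g=\int_{\mathbb R}g_\theta\,d\theta,\qquad\text{where } g_\theta:=\mathbf 1[a>\theta]-\mathbf 1[b>\theta].$$

This is a finite nonnegative combination of functions $g_\theta$. Each has values in $\{0,\pm1\}$ and is nonnegative on $F$.

By (3), Lemma 6 and Hoeffding's inequality, the constant function 1 has interpolation families $p'$ and $p''$ on the two halves, of error $\varepsilon=1/(6B)$ and degree $s=(1-1/q+o(1))n/2$. The products $g_\theta\,p'_{x'}\,p''_{x''}$ form an interpolation family for $g_\theta$ of error $(1+\varepsilon)^2-1\le1/(2B)$. Each of the two terms of such a product has degree at most $s$ in one half, so the degree is at most $\lceil n/2\rceil+s$. Now apply Proposition 7 (ii) as in Theorem 17, and then Lemma 2. ∎

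Two questions remain open. First, we do not know whether the trade-off of Theorem 15 is attained by systems with polynomially many inequalities. Second, for $q\ge3$ we have not been able to remove the restriction on the objective in Corollary 18 (i). Does order $(1-1/q+o(1))n$ suffice for all real objectives of bounded degree, as it does for $q=2$ by Theorem 11?

## References

[1] Y.H. Au and L. Tunçel. Elementary polytopes with high lift-and-project ranks for strong positive semidefinite operators. *Discrete Optimization*, 27:103–129, 2018.

[2] G. Blekherman. Nonnegative polynomials and sums of squares. *Journal of the American Mathematical Society*, 25:617–635, 2012.

[3] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *Proceedings of the 40th FOCS*, pages 358–368, 1999.

[4] K.K.H. Cheung. Computation of the Lasserre ranks of some polytopes. *Mathematics of Operations Research*, 32:88–94, 2007.

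[5] W. Cook and S. Dash. On the matrix-cut rank of polyhedra. *Mathematics of Operations Research*, 26:19–30, 2001.

[6] C. Delorme and S. Poljak. Combinatorial properties and the complexity of a max-cut approximation. *European Journal of Combinatorics*, 14:313–333, 1993.

[7] J.-D. Deuschel and O. Zeitouni. On increasing subsequences of i.i.d. samples. *Combinatorics, Probability and Computing*, 8:247–263, 1999.

[8] D. Ellis, E. Friedgut, and H. Pilpel. Intersecting families of permutations. *Journal of the American Mathematical Society*, 24:649–682, 2011.

[9] H. Fawzi, J. Saunderson, and P.A. Parrilo. Sparse sums of squares on finite abelian groups and improved semidefinite lifts. *Mathematical Programming*, 160:149–191, 2016.

[10] M.X. Goemans and L. Tunçel. When does the positive semidefiniteness constraint help in lifting procedures? *Mathematics of Operations Research*, 26:796–815, 2001.

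[11] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10:139–154, 2001.

[12] R. Kaas and J.M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.

[13] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16:465–477, 1996.

[14] A. Kurpisz. Sum-of-squares bounds via Boolean function analysis. In *Proceedings of the 46th ICALP*, 2019.

[15] A. Kurpisz, S. Leppänen, and M. Mastrolilli. On the hardest problem formulations for the 0/1 Lasserre hierarchy. *Mathematics of Operations Research*, 42:135–143, 2017.

[16] J.B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. *Lecture Notes in Computer Science*, 2081:293–303, 2001.

[17] M. Laurent. A comparison of the Sherali-Adams, Lovász-Schrijver and Lasserre relaxations for 0-1 programming. *Mathematics of Operations Research*, 28:470–496, 2003.

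[18] M. Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Mathematics of Operations Research*, 28:871–883, 2003.

[19] M. Laurent. Semidefinite representations for finite varieties. Preprint, 2003; *Mathematical Programming*, 109:1–26, 2007.

[20] P.A. Parrilo. An explicit construction of distinguished representations of polynomials nonnegative over finite sets. Preprint, ETH Zürich, 2002.

[21] D. Romik. *The Surprising Mathematics of Longest Increasing Subsequences.* Cambridge University Press, 2015.

[22] S. Sakaue, A. Takeda, S. Kim, and N. Ito. Exact semidefinite programming relaxations with truncated moment matrix for binary polynomial optimization problems. *SIAM Journal on Optimization*, 27:565–582, 2017.

[23] J. Saunderson, V. Chandrasekaran, P.A. Parrilo, and A.S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM Journal on Matrix Analysis and Applications*, 33:1395–1416, 2012.

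[24] L. Slot and M. Laurent. Sum-of-squares hierarchies for binary polynomial optimization. *Mathematical Programming*, 197:621–660, 2023.

[25] G. Szegő. *Orthogonal Polynomials.* Fourth edition, American Mathematical Society, 1975.

## Appendix: Proof of Lemma 10

**The polynomial $\varphi$.** Let $r:=\lceil\sqrt n\,\rceil$, and let $T_r$ be the Chebyshev polynomial of the first kind. Set

$$\varphi(z):=\frac{n\,\bigl(1-T_r(1-2z/n)\bigr)}{2r^2z}.$$

As $T_r(1)=1$ and $T_r'(1)=r^2$, this is a polynomial of degree $r-1<\sqrt n$ with $\varphi(0)=1$. As $|T_r|\le1$ on $[-1,1]$, we have $|\varphi(j)|\le n/(r^2j)\le1/j$ for $1\le j\le n$. This proves (i).

**Approximating $1/j$.** We use the discrete Chebyshev polynomials ([25], Section 2.8). With $\Delta$ denoting the forward difference, they are

$$t_l:=l!\,\Delta^lG_l,\qquad G_l(z):=\binom zl\binom{z-n}l\qquad(0\le l\le n-1).$$

The polynomial $t_l$ has degree $l$. These polynomials are orthogonal for the counting measure on $\{0,\dots,n-1\}$, and

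$$\|t_l\|^2=\frac{(n+l)!}{(2l+1)\,(n-l-1)!}. \tag{9}$$

We estimate the coefficients of $a(z):=1/(z+1)$ in this basis. The polynomial $G_l$ vanishes at $0,\dots,l-1$ and at $n,\dots,n+l-1$. Summation by parts therefore gives

$$\langle t_l,a\rangle=l!\sum_{z=l}^{n-1}G_l(z)\sum_{i=0}^l\binom li\frac{(-1)^i}{z-l+1+i}.$$

The inner sum equals

$$\frac{l!}{(z-l+1)\cdots(z+1)}=\frac1{(z+1)\binom zl}.$$

Since $\bigl|\binom{z-n}l\bigr|=\binom{n-z+l-1}l$ for $z<n$, we obtain

$$|\langle t_l,a\rangle|\ \le\ \frac{l!}{l+1}\sum_{z=l}^{n-1}\binom{n-z+l-1}l\ =\ \frac{l!}{l+1}\binom n{l+1}\ =\ \frac{n!}{(l+1)^2\,(n-l-1)!}.$$

Combining this with (9) yields

$$\frac{\langle t_l,a\rangle^2}{\|t_l\|^2}\ \le\ \frac{2l+1}{(l+1)^4}\,n\,\beta_l,\qquad\text{where }\beta_l:=\prod_{i=1}^l\frac{n-i}{n+i}.$$

Let $1\le D\le n-1$, and let the polynomial $a_D$ be the orthogonal projection of $a$ onto the span of $t_0,\dots,t_{D-1}$. The sequence $\beta_l$ decreases, and $(2l+1)/(l+1)^4\le l^{-2}-(l+1)^{-2}$. Summing over $l\ge D$ gives

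$$\|a-a_D\|^2\le n\beta_D/D^2. \tag{10}$$

By the convexity of $\Psi$,

$$\ln\frac{n+i}{n-i}=\Psi'\Bigl(\frac{n+i}2\Bigr)\ \ge\ 2\Psi\Bigl(\frac{n+i}2\Bigr)-2\Psi\Bigl(\frac{n+i-1}2\Bigr).$$

Summing over $i=1,\dots,D$ gives $\beta_D\le e^{-2\Psi((n+D)/2)}$. The polynomial $Q(z):=1-z\,a_D(z-1)$ has degree at most $D$ and satisfies $Q(0)=1$. By (10),

$$|Q(j)|=j\,|a(j-1)-a_D(j-1)|\ \le\ j\,\frac{\sqrt n}{D}\,e^{-\Psi((n+D)/2)}\qquad(1\le j\le n). \tag{11}$$

**The polynomial $\nu$.** Set $D:=\lceil2\tau-n+2\sqrt n\,\rceil$. If $D\ge n$, take $\nu(z):=\prod_{j=1}^n(1-z/j)$. This has degree $n\le D$ and vanishes at $1,\dots,n$.

Otherwise take $\nu:=Q\varphi$. Then $\nu(0)=1$, and its degree is less than $D+\sqrt n\le2\tau-n+3\sqrt n+1$. Since $(n+D)/2\ge\tau+\sqrt n$, inequality (4) gives $\Psi((n+D)/2)\ge\ln(1/\delta)+2$. Moreover $D\ge2\sqrt n$. From (11) and part (i) we conclude that

$$|\nu(j)|\le\tfrac12e^{-2}\delta\le\delta/4\qquad(1\le j\le n).$$

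This proves (ii). ∎
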